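\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\dS}{\mathtt{S}}
\newcommand{\dP}{\mathtt{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Bin}{\mathsf{B}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\lep}[1]{\overset{\text{(#1)}}{\leq}}
\newcommand{\gep}[1]{\overset{\text{(#1)}}{\geq}}
\allowdisplaybreaks

\begin{document}
\title{A Converse to Strong Polarization for Every Shortening and Puncturing Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuval and Tal showed that two specific ways of shortening and puncturing a polar code to length $M$ give error probability at most $2^{-M^\beta}$, for every $\beta<1/2$ and all large $M$. We ask whether a better choice of the removed bits can improve on this. We allow any set of bits to be shortened, any other set to be punctured, and a mother code of any length. Fix a binary-input memoryless symmetric channel of capacity $0<I<1$ and a rate $0<R<I$. We prove that under successive-cancellation decoding, the error probability $P_e$ of every such code satisfies
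$\ln(1/P_e)=O\bigl(\sqrt{M}\,2^{\frac12 Q^{-1}(R/I)\sqrt{\log_2 M}}\bigr)$,
where $Q$ is the Gaussian tail function. The two schemes of Shuval and Tal's paper attain this order at all large lengths, so they are optimal up to a constant factor in $\ln(1/P_e)$. The underlying bound holds for every circuit of $2\times2$ polar operations on independent inputs. We also show that at every length, Wang--Liu shortening exactly maximizes, over all patterns, the sum of any increasing concave function of the partial distances.
\end{abstract}

\section{Introduction}
A polar code \cite{Arikan} has length $N=2^n$, and other lengths $M$ are usually reached by removing $N-M$ codeword bits. A removed bit is either shortened (forced to zero) or punctured (left free, but not sent). Shuval and Tal \cite{ST} analyzed the shortening rule of Wang and Liu \cite{WL} and the puncturing rule of Niu, Chen, and Lin \cite{NCL}, which we call the two \emph{standard patterns}. They proved that both achieve capacity with error probability at most $2^{-M^\beta}$, for each $\beta<1/2$ and all large $M$. When no bits are removed, $1/2$ is known to be the limit \cite{AT}, and Hassani, Mori, Tanaka, and Urbanke \cite{HMTU} found the rate-dependent second-order term. These converses use the fact that each polar operation combines two copies of one channel. A general pattern destroys this structure. It decides which channels meet which, and if $N\gg M$ it can pass a channel through far more than $\log M$ operations. Patterns have been compared by search \cite{CSD,Trofimiuk} and by an average path weight criterion \cite{Niu}, and other length-flexible constructions are analyzed in \cite{Stitched,BBT}. We know of no earlier converse on the error probability that covers all patterns. We prove one here, and show that the standard patterns meet it.

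We first state the result for a binary-input memoryless symmetric (BMS) channel under successive-cancellation (SC) decoding. It is derived from Theorem~\ref{thm:general}, which needs no symmetry. Throughout, output alphabets are finite, $\log$ is to base $2$, and $Q$ is the standard Gaussian tail function.

\begin{theorem}\label{thm:main}
Fix a BMS channel of capacity $0<I<1$ and a rate $0<R<I$, and let
\[
E_M=\sqrt{M}\cdot 2^{\frac12 Q^{-1}(R/I)\sqrt{\log M}} .
\]
There are positive constants $c_1,c_2,M_0$, depending only on the channel and on $R$, such that the following hold for all $M\geq M_0$.
\begin{enumerate}
\item Every code of length $M$ and rate at least $R$ that is obtained by shortening and puncturing a polar code has SC error probability at least $e^{-c_1E_M}$. The mother length, the removed positions, and the frozen bits (static or dynamic) are arbitrary.
\item Each standard pattern gives a code of length $M$ and rate at least $R$ with SC error probability at most $e^{-c_2E_M}$.
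\end{enumerate}
\end{theorem}

Thus, under SC decoding at a fixed rate, no pattern improves the exponent $1/2$ of \cite{ST} or the second-order term of \cite{HMTU}. Optimizing the pattern gains at most a constant factor in $\ln(1/P_e)$. We do not determine that factor.

Three further limits are proved along the way. For $\beta<1/2$, the fraction of indices with Bhattacharyya parameter at most $2^{-M^\beta}$ falls short of capacity by at least $M^{-(1-h_2(\beta))-o(1)}$ for every pattern, where $h_2$ is the binary entropy function (Corollary~\ref{cor:gap}). At every finite length, Wang--Liu shortening maximizes the sum of any increasing concave function of the partial distances (Theorem~\ref{thm:distances}). Finally, for patterns that respect binary domination and for static frozen bits, no decoder at all exceeds the exponent $1/2$ at a fixed positive rate (Corollary~\ref{cor:ml}).

\section{Patterns and Circuits}
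This section fixes notation and reduces an arbitrary pattern to an object in which the mother length no longer appears.

\subsection{Joint Distributions}
We work in the framework of \cite{ST}. For a joint distribution $A(x;y)$ of a bit $X$ and an observation $Y$, let $H(A)=H(X|Y)$ and
\begin{align*}
Z(A)&=2\sum_y\sqrt{A(0;y)A(1;y)},\\
K(A)&=\sum_y|A(0;y)-A(1;y)| .
\end{align*}
The two polar operations are
\begin{align*}
(A\boxast B)(u_0;y_0,y_1)&=\sum_{u_1}A(u_0\oplus u_1;y_0)B(u_1;y_1),\\
(A\circledast B)(u_1;u_0,y_0,y_1)&=A(u_0\oplus u_1;y_0)B(u_1;y_1).
\end{align*}
Under the distribution $\dS$ the bit is $0$, under $\dP$ it is uniform, and under both the observation is constant.

We use the `inferior' relation $\sqsubseteq$ of \cite{ST}, and the equivalence $\equiv$ that it induces, only through the following facts \cite[Lemmas 2--5]{ST}. The relation is transitive. If $A\sqsubseteq B$, then $Z(A)\geq Z(B)$, $H(A)\geq H(B)$, and $K(A)\leq K(B)$. Both operations preserve $\sqsubseteq$ in each argument. Every $A$ satisfies $\dP\sqsubseteq A\sqsubseteq\dS$. Lastly, with the operands in either order,
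\begin{equation}\label{eq:table}
\begin{aligned}
A\boxast\dS&\equiv A, & A\circledast\dS&\equiv\dS,\\
A\boxast\dP&\equiv\dP, & A\circledast\dP&\equiv A .
\end{aligned}
\end{equation}

To treat $Z$ and $K$ together, we give the symbols $F$, $J$, $\vee$, $\wedge$ two \emph{readings}:
\[
\begin{array}{c|cccc}
 & F & J & A\vee B & A\wedge B\\ \hline
\text{$Z$-reading} & Z & 1-H & A\circledast B & A\boxast B\\
\text{$K$-reading} & K & H & A\boxast B & A\circledast B
\end{array}
\]
In both, $L(A)=\ln(1/F(A))$. Every statement that uses these symbols holds in both readings. The next lemma collects known facts.

\begin{lemma}\label{lem:facts}
Every joint distribution satisfies
\begin{equation}\label{eq:ZKH}
1-K\leq H\leq Z,\qquad Z^2+K^2\leq1 .
\end{equation}
In particular, $1-J\leq F$. Moreover, for all $A$ and $B$,
\begin{gather}
J(A\wedge B)+J(A\vee B)=J(A)+J(B),\label{eq:conserve}\\
J(A\wedge B)\geq J(A)J(B),\label{eq:combine}\\
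F(A\vee B)=F(A)F(B),\label{eq:strong}\\
\max\{F(A),F(B)\}\leq F(A\wedge B)\leq F(A)+F(B).\label{eq:weak}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Deferred to the Appendix.
\end{IEEEproof}

From here on, $W$ is a fixed joint distribution with $0<H(W)<1$. By \eqref{eq:ZKH}, $L(W)$ is finite.

\subsection{Patterns}
Let $N=2^n$. Write $j\preceq i$ if each binary digit of $j$ is at most the corresponding digit of $i$, and let $\wt(i)$ be the number of ones in $i$. We number codeword positions \emph{before} bit reversal. The polar transform of $\mathbf{x}=(x_0,\ldots,x_{N-1})$ is then $u_i=\bigoplus_{j\succeq i}x_j$, and it is its own inverse. Primes and double primes will refer to the even and the odd positions of $\mathbf{x}$, each viewed as a vector of length $N/2$. Thus,
\begin{equation}\label{eq:urec}
u_{2i}=u'_i\oplus u''_i,\qquad u_{2i+1}=u''_i .
\end{equation}

A \emph{pattern} is a pair of disjoint sets $\mathcal S,\mathcal P\subseteq\{0,\ldots,N-1\}$ of shortened and punctured positions. Its \emph{length} is $M=N-|\mathcal S|-|\mathcal P|$. We assume no relation between $M$ and $N$. The standard patterns have $n=\lceil\log M\rceil$, and either $\mathcal S=\{M,\ldots,N-1\}$ and $\mathcal P=\emptyset$ (Wang--Liu), or $\mathcal P=\{0,\ldots,N-M-1\}$ and $\mathcal S=\emptyset$ (Niu--Chen--Lin).

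Draw independent pairs $(X_j,Y_j)$, from $\dS$ if $j\in\mathcal S$, from $\dP$ if $j\in\mathcal P$, and from $W$ otherwise. Let $W_i$ be the joint distribution of $(U_i;U_0^{i-1},\mathbf Y)$. By \eqref{eq:urec}, up to a relabeling of the observation,
\begin{equation}\label{eq:Wrec}
W_{2i}=W'_i\boxast W''_i,\qquad W_{2i+1}=W'_i\circledast W''_i .
\end{equation}

Give position $j$ the weight $w_j=\infty$ if $j\in\mathcal S$, $w_j=0$ if $j\in\mathcal P$, and $w_j=1$ otherwise. The \emph{partial distance} \cite{KSU} of index $i$ is
\[
D_i=\min\Bigl\{\,\sum_{j:\,x_j=1}w_j \;:\; u_0^{i-1}=\mathbf 0,\ u_i=1\Bigr\}.
\]
We call $i$ \emph{live} if $0<D_i<\infty$. A pattern is \emph{monotone} if $j\preceq j'$ implies $w_j\leq w_{j'}$. This is the binary domination condition of \cite{Jang}. The standard patterns are monotone, and their live indices are the $M$ indices retained in \cite{ST}.

\subsection{Circuits}
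A \emph{circuit} acts on a finite number of wires. Each wire holds a joint distribution and a positive integer, its \emph{size}. Initially every wire holds $(W,1)$. The circuit applies a finite sequence of \emph{butterflies}. A butterfly takes two distinct wires, holding $(A,m_A)$ and $(B,m_B)$, and replaces their contents by
\[
(A\boxast B,\;m_A+m_B)\quad\text{and}\quad(A\circledast B,\;m_A+m_B).
\]
The final distributions are the \emph{outputs}, and the largest final size is the \emph{span}. The size counts the independent copies of $W$ from which a distribution is built. By \eqref{eq:strong} and \eqref{eq:weak}, a wire holding $(A,m)$ satisfies
\begin{equation}\label{eq:Lfinite}
L(A)\leq mL(W)<\infty .
\end{equation}

\begin{lemma}\label{lem:pattern}
Consider any pattern of length $M$.
\begin{enumerate}
\item For $N\geq2$, $D_{2i}=\min\{D'_i,D''_i\}$ and $D_{2i+1}=D'_i+D''_i$.
\item Exactly $|\mathcal S|$ indices have $D_i=\infty$, and for these $W_i\equiv\dS$. Exactly $|\mathcal P|$ indices have $D_i=0$, and for these $W_i\equiv\dP$.
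\item Up to equivalence, the distributions $W_i$ of the $M$ live indices are the outputs of a circuit of span at most $M$.
\item If the pattern is monotone, then $D_i=\sum_{j\preceq i}w_j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:urec}, the first $2i$ entries of $\mathbf u$ vanish if and only if the first $i$ entries of both $\mathbf u'$ and $\mathbf u''$ vanish. Given this, $u_{2i}=1$ means that exactly one of $u'_i,u''_i$ is $1$, and the other half of $\mathbf x$ may be taken to be zero. Likewise, $(u_{2i},u_{2i+1})=(0,1)$ means $u'_i=u''_i=1$. This proves item 1.

The other items are clear for $N=1$, and we use induction on $n$. Place the circuits of the two halves side by side. If $i$ is live in both halves, then $2i$ and $2i+1$ are live, and \eqref{eq:Wrec} is one more butterfly, of size at most $M'+M''=M$. Otherwise, item 1 and \eqref{eq:table} show that the pairs $(D_{2i},W_{2i})$ and $(D_{2i+1},W_{2i+1})$ are $(D'_i,W'_i)$ and $(D''_i,W''_i)$ in some order, up to equivalence. Items 2 and 3 follow. For item 4, both halves are monotone and $w_{2j}\leq w_{2j+1}$. Hence $D'_i\leq D''_i$, and item 1 gives the formula.
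\end{IEEEproof}

\begin{remark}
Circuits also describe constructions that are not defined by a pattern. A circuit with $k$ layers of butterflies has span at most $2^k$, whatever permutations are placed between the layers and whichever butterflies are skipped, as in \cite{Mahdavifar,BBT}. A circuit of any depth on $M$ wires has span at most $M$ if the two inputs of each butterfly depend on disjoint sets of channel uses.
\end{remark}

\subsection{Codes}\label{sec:codes}
Let $W$ come from a BMS channel with uniform input. A \emph{code} for a pattern has an information set $\mathcal I\subseteq\{0,\ldots,N-1\}$. Each $u_i$ with $i\notin\mathcal I$ is a fixed linear function of $u_0^{i-1}$. The frozen bits are \emph{static} if all these functions are zero, and \emph{dynamic} otherwise. We require that every codeword vanish on $\mathcal S$. The $M$ positions outside $\mathcal S\cup\mathcal P$ are sent, and the rate is $|\mathcal I|/M$. The message whose only nonzero bit is $u_i$ shows that
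\begin{equation}\label{eq:info}
D_i<\infty\quad\text{for all } i\in\mathcal I .
\end{equation}

The SC decoder is the usual one, with log-likelihood ratios $+\infty$ on $\mathcal S$ and $0$ on $\mathcal P$, and with ties broken by a fair coin. By channel symmetry \cite{Arikan}, the decision on $u_i$ given the true $u_0^{i-1}$ is wrong with probability $(1-K(W_i))/2$, whichever codeword is sent. With \eqref{eq:ZKH}, this gives the familiar bounds
\begin{equation}\label{eq:Pe}
\tfrac14\max_{i\in\mathcal I}Z(W_i)^2\leq P_e\leq\sum_{i\in\mathcal I}Z(W_i).
\end{equation}

\section{Ladders and the Binomial Potential}
In this section we construct a quantity that no butterfly can increase. In view of \eqref{eq:Lfinite}, all distributions here have finite $L$.

\subsection{Two Ladders}
A \emph{ladder} is a sequence $\Phi_0\leq\Phi_1\leq\cdots$ of real functions of a joint distribution. Write $d_j=\Phi_j-\Phi_{j-1}\geq0$. We say that rung $j$ is \emph{sound} if, for all $A$ and $B$,
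\begin{multline}\label{eq:sound}
\Phi_j(A\wedge B)+\Phi_j(A\vee B)\\
\leq\Phi_j(A)+\Phi_j(B)+\min\{d_{j+1}(A),d_{j+1}(B)\}.
\end{multline}
That is, a butterfly is paid for by moving just one of its inputs up a rung, and either input will do. We verify \eqref{eq:sound} using only Lemma~\ref{lem:facts}, whose bounds are symmetric in $A$ and $B$. It is therefore enough to bound the left side by $\Phi_{j+1}(A)+\Phi_j(B)$.

\begin{lemma}\label{lem:concave}
Let $V$ be nondecreasing and concave on $[a_0,\infty)$, where $a_0\geq0$. For all $a,b\geq a_0$,
\begin{equation}\label{eq:minplus}
V(\min\{a,b\})+V(a+b)\leq V(2a)+V(b).
\end{equation}
If $a_0=0$, every rung of the ladder $\Phi_j(A)=V(2^jL(A))$ is sound.
\end{lemma}
\begin{IEEEproof}
If $a\geq b$, then $V(a+b)\leq V(2a)$. If $a\leq b$, concavity gives $V(a+b)-V(b)\leq V(2a)-V(a)$. For the last claim, apply \eqref{eq:minplus} to $a=2^jL(A)$ and $b=2^jL(B)$, and use \eqref{eq:strong} and \eqref{eq:weak}.
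\end{IEEEproof}

This ladder does not reflect that only a fraction $J(W)$ of the wires can become reliable. The next one does. For $s>0$, let
\[
\phi_s(A)=J(A)\bigl(1-(1-2s)_+F(A)^s\bigr),
\]
where $(x)_+=\max\{x,0\}$. This is nondecreasing in $s$, and
\begin{equation}\label{eq:phibounds}
J\cdot(1-e^{-sL})\leq\phi_s\leq J\cdot\min\{1,(2+L)s\}.
\end{equation}
A butterfly shifts some of the weight $J$ toward its more reliable output. The factor $(1-2s)_+$ pays for this shift.

\begin{lemma}\label{lem:weighted}
For each $s>0$, every rung of the ladder $\Phi_j=\phi_{2^js}$ is sound.
\end{lemma}
\begin{IEEEproof}
Deferred to the Appendix.
\end{IEEEproof}

\subsection{The Potential}
Let $\Bin_t$ denote the number of heads in $t$ fair coin tosses. Fix an integer $k\geq1$. For real $1\leq m\leq2^k$, define a random rung $\xi_m$ as follows. If $m=2^{k-t}$ for an integer $t$, then $\xi_m$ is distributed as $\Bin_t$. Between consecutive powers of two, the law of $\xi_m$ is interpolated linearly in $m$. Let $q_j(m)=\Prb(\xi_m\geq j)$. The \emph{potential} of a wire, with respect to a given ladder, is
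\begin{equation}\label{eq:Psi}
\Psi(A,m)=\E\,\Phi_{\xi_m}(A)=\Phi_0(A)+\sum_{j\geq1}q_j(m)\,d_j(A).
\end{equation}
Binomial tails have served as potentials since Berlekamp's volume bound \cite{Berlekamp}. What lets them handle inputs of unequal size is the convexity in the next lemma.

\begin{lemma}\label{lem:q}
For $j\geq1$, the function $q_j$ is nonincreasing and convex. For $2\leq m\leq 2^k$ it satisfies
\begin{equation}\label{eq:pascal}
2q_j(m/2)=q_j(m)+q_{j-1}(m).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\Prb(\Bin_{t+1}\geq j)-\Prb(\Bin_t\geq j)=2^{-t-1}\binom{t}{j-1}$. So the slope of $q_j$ on $[2^{k-t-1},2^{k-t}]$ is $-2^{-k}\binom{t}{j-1}$. As $m$ grows $t$ falls, so the slope is nonpositive and nondecreasing. At powers of two, \eqref{eq:pascal} is Pascal's rule, and both of its sides are linear in between.
\end{IEEEproof}

\begin{lemma}\label{lem:potential}
Let $m_A,m_B\geq1$ and $m=m_A+m_B\leq2^k$. If every rung in the support of $\xi_m$ is sound, then
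\[
\Psi(A\wedge B,m)+\Psi(A\vee B,m)\leq\Psi(A,m_A)+\Psi(B,m_B).
\]
\end{lemma}
\begin{IEEEproof}
For $j\geq1$, put $\alpha_j=q_j(m_A)-q_j(m)$ and $\beta_j=q_j(m_B)-q_j(m)$. By Lemma~\ref{lem:q}, both are nonnegative, and
\begin{equation}\label{eq:budget}
\Prb(\xi_m=j-1)=2q_j(m/2)-2q_j(m)\leq\alpha_j+\beta_j .
\end{equation}
Hence,
\begin{align*}
&\Psi(A\wedge B,m)+\Psi(A\vee B,m)-\Psi(A,m)-\Psi(B,m)\\
&\quad\lep{a}\sum_{j\geq1}\Prb(\xi_m=j-1)\min\{d_j(A),d_j(B)\}\\
&\quad\lep{b}\sum_{j\geq1}\bigl(\alpha_jd_j(A)+\beta_jd_j(B)\bigr)\\
&\quad=\Psi(A,m_A)-\Psi(A,m)+\Psi(B,m_B)-\Psi(B,m).
\end{align*}
Here (a) averages \eqref{eq:sound} over $\xi_m$, (b) uses \eqref{eq:budget}, and the equality is \eqref{eq:Psi}.
\end{IEEEproof}

\subsection{A Finite-Length Converse}
The second ladder alone already gives a bound with no error terms.

\begin{corollary}\label{cor:finite}
Let $A_1,\ldots,A_\ell$ be the outputs of a circuit of span at most $2^k$, and let $c=2+L(W)$. For every $s>0$,
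\[
\frac1\ell\sum_{i=1}^{\ell}J(A_i)\bigl(1-F(A_i)^s\bigr)\leq J(W)\,\E\min\{1,cs\,2^{\Bin_k}\}.
\]
\end{corollary}
\begin{IEEEproof}
Use the ladder of Lemma~\ref{lem:weighted}. By Lemma~\ref{lem:potential}, the total potential never exceeds its initial value $\ell\,\Psi(W,1)$. At the end it is at least $\sum_i\phi_s(A_i)$. Now apply \eqref{eq:phibounds} to both sides.
\end{IEEEproof}

\begin{corollary}\label{cor:gap}
Fix $0<\beta<1/2$. In every circuit of span at most $M$, the fraction of outputs with $F\leq2^{-M^\beta}$ is at most
\[
J(W)-M^{-(1-h_2(\beta))-o(1)}
\]
as $M\to\infty$. The $o(1)$ term depends only on $W$, $\beta$, and $M$.
\end{corollary}
\begin{IEEEproof}
Take $k=\lceil\log M\rceil$ and $s=2M^{-\beta}\log M$ in Corollary~\ref{cor:finite}. For large $M$, each such output has $J\cdot(1-F^s)\geq1-2M^{-2}$. The fraction is therefore at most
\[
J(W)-\tfrac12J(W)\,\Prb\bigl(cs\,2^{\Bin_k}\leq\tfrac12\bigr)+2M^{-2}.
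\]
The event is $\Bin_k\leq\beta k-O(\log k)$. Its probability is $M^{-(1-h_2(\beta))-o(1)}$, which dominates $M^{-2}$.
\end{IEEEproof}

In particular, the threshold length $M_0$ of \cite[Theorem 6]{ST} is at least $(1/\epsilon)^{1/(1-h_2(\beta))-o(1)}$ as its slack $\epsilon$ tends to $0$. The same would be true with any other patterns in place of the standard ones.

\section{Main Theorem}
We now state the result for general $W$, and for both $Z$ and $K$. Theorem~\ref{thm:main} is deduced from it at the end of the section.

\begin{theorem}\label{thm:general}
Let $0<H(W)<1$, and let $(F,J)$ be either $(Z,1-H)$ or $(K,H)$. There is a constant $C$, depending only on $W$, such that the following hold for all $M\geq2$ and $\tau\geq M^{1/4}$, where
\[
\zeta=\frac{2\log\tau-\log M}{\sqrt{\log M}} .
\]
\begin{enumerate}
\item Every pattern of length $M$, with any mother length, satisfies
\begin{multline}\label{eq:converse}
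\frac1M\bigl|\{i\text{ live}:F(W_i)\leq e^{-\tau}\}\bigr|\\
\leq J(W)Q(\zeta)+\frac{C}{\sqrt{\log M}} .
\end{multline}
The same bound holds for the fraction of outputs with $F\leq e^{-\tau}$ in any circuit of span at most $M$.
\item For both standard patterns, the left side of \eqref{eq:converse} is at least $J(W)Q(\zeta)-C/\sqrt{\log M}$.
\end{enumerate}
\end{theorem}

By enlarging $C$, we may assume that $M$ is large. Implied constants in the proofs of both parts depend only on $W$. We use three standard estimates, each uniform in the real variable $y$:
\begin{gather}
\Prb(\Bin_t=y)\leq t^{-1/2},\label{eq:atom}\\
\Prb(\Bin_t\geq y)=Q\bigl((2y-t)/\sqrt t\,\bigr)+O(t^{-1/2}),\label{eq:BE}\\
Q(ay+b)=Q(y)+O(|a-1|+|b|),\quad \tfrac12\leq a\leq2 .\label{eq:stable}
\end{gather}
The second is the Berry--Esseen theorem. The third holds because $Q'(y)$ and $yQ'(y)$ are bounded.

\subsection{The Converse}
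The first ladder can saturate exactly at the threshold $\tau$, but it misses the factor $J(W)$. The second has this factor, but it only approaches saturation. We therefore use the second ladder on the early part of the circuit and the first on the late part.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}, part 1]
By Lemma~\ref{lem:pattern}, it is enough to consider a circuit of span at most $M$. Let it have $\ell$ wires, and set $k=\lceil\log M\rceil$ and $h=\lfloor k/5\rfloor$.

Call a butterfly \emph{early} if its outputs have size at most $2^{k-h}$, and \emph{late} otherwise. Sizes only grow, so on each wire the early butterflies precede the late ones. We may thus run all early butterflies first, without changing the outputs. Let $(B_i,m_i)$ be the contents of wire $i$ after the early butterflies, and $(A_i,\bar m_i)$ its final contents. Note that $m_i\leq2^{k-h}$. Consider the ladders
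\begin{align*}
\Phi^{\mathrm e}_j(A)&=\phi_{2^j/\tau}(A),\\
\Phi^{\mathrm l}_j(A)&=\min\bigl\{1,\;2^{\min\{j,h+1\}}L(A)/\tau\bigr\},
\end{align*}
with potentials $\Psi^{\mathrm e}$ and $\Psi^{\mathrm l}$. Let $\delta=4/\sqrt h+2^h/\tau$. Since $\tau\geq M^{1/4}$, we have $\delta=O(k^{-1/2})$. The claim follows from
\begin{align*}
\frac1\ell\bigl|\{i:L(A_i)\geq\tau\}\bigr|
&\lep{a}\frac1\ell\sum_i\Psi^{\mathrm l}(A_i,\bar m_i)\\
&\lep{b}\frac1\ell\sum_i\Psi^{\mathrm l}(B_i,m_i)\\
&\lep{c}\frac1\ell\sum_i\Psi^{\mathrm e}(B_i,m_i)+\delta\\
&\lep{d}\Psi^{\mathrm e}(W,1)+\delta\\
&\lep{e}J(W)Q(\zeta)+O(k^{-1/2}).
\end{align*}
The five steps are justified as follows.
\begin{itemize}
\item (a): We have $\Psi^{\mathrm l}\geq\Phi^{\mathrm l}_0\geq0$, and $\Phi^{\mathrm l}_0(A)=1$ when $L(A)\geq\tau$.

\item (b): By Lemma~\ref{lem:concave}, rungs $0,\ldots,h$ of $\Phi^{\mathrm l}$ are sound. A late butterfly has output size $m>2^{k-h}$, so $\xi_m\leq h$. Hence Lemma~\ref{lem:potential} applies to every late butterfly.

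\item (c): Fix $i$, and abbreviate $J=J(B_i)$, $L=L(B_i)$, and $y_j=2^jL/\tau$. Since $1-J\leq e^{-L}$ and $2Le^{-L}\leq1$, we have $(1-J)\Phi^{\mathrm l}_j(B_i)\leq2^h/\tau$. Also, $\min\{1,y\}\leq1-e^{-y}+\min\{y,1/y\}$ for $y\geq0$. Together with \eqref{eq:phibounds}, these give
\[
\Phi^{\mathrm l}_j(B_i)\leq\Phi^{\mathrm e}_j(B_i)+\min\{y_j,1/y_j\}+2^h/\tau .
\]
The terms $\min\{y_j,1/y_j\}$ sum over $j$ to at most $4$. The law of $\xi_{m_i}$ is a mixture of laws of $\Bin_t$ with $t\geq h$, so by \eqref{eq:atom} its atoms are at most $1/\sqrt h$. Now average over $j=\xi_{m_i}$.

\item (d): Apply Lemmas~\ref{lem:weighted} and \ref{lem:potential} to the early butterflies.

\item (e): Let $c=2+L(W)$. By \eqref{eq:phibounds}, $\Psi^{\mathrm e}(W,1)$ is at most $J(W)\,\E\min\{1,c\,2^{\Bin_k}/\tau\}$. The values $c\,2^j/\tau$ that are below $1$ sum to less than $2$. So by \eqref{eq:atom}, the expectation is at most
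\[
\Prb\bigl(\Bin_k\geq\log(\tau/c)\bigr)+2/\sqrt k .
\]
By \eqref{eq:BE} and \eqref{eq:stable}, this is $Q(\zeta)+O(k^{-1/2})$.
\end{itemize}
This proves part 1.
\end{IEEEproof}

\subsection{The Standard Patterns Meet the Converse}
As in \cite{ST}, we round the length and compare through $\sqsubseteq$. As in \cite{HMTU}, we follow a short initial phase by a central limit estimate. To lose only a constant factor, we round at every level, and we keep track of the mean of $\log L$ during the initial phase.

We need polarization at a polynomial speed, uniformly in the starting distribution. This is known in essence \cite{GX,HAU}, and we include a proof of the form used here. Let $A^{(t)}$ be obtained from $A$ by $t$ independent steps, each of which replaces the current distribution $B$ by $B\vee B$ or $B\wedge B$ with equal probability. If $S$ of these steps use $\vee$, then \eqref{eq:strong}, \eqref{eq:weak}, and induction give
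\begin{equation}\label{eq:growth}
L(A^{(t)})\geq2^{S}\bigl(L(A)-t\ln2\bigr).
\end{equation}

\begin{lemma}\label{lem:rough}
There are absolute constants $0<\gamma_0\leq1$ and $C_0$ such that for all $A$ and all $t\geq0$,
\[
\Prb\bigl(L(A^{(t)})\geq2^{\gamma_0t}\bigr)\geq J(A)-C_02^{-\gamma_0t}.
\]
\end{lemma}
\begin{IEEEproof}
Deferred to the Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}, part 2]
Here $n=\lceil\log M\rceil$. Let $\mu=J(W)M/N$.

\emph{Step 1: a process.} A standard pattern has one distribution in its first $r$ positions and an improved one in the rest. For shortening these are $W$ and $\dS$, with $r=M$. For puncturing they are $\dP$ and $W$, with $r=N-M$. For $0\leq t\leq n$, let $r_t$ be $r/2^{n-t}$, rounded up in the $Z$-reading and down in the $K$-reading. Let $W_{t,i}$, $0\leq i<2^t$, be the distributions of the pattern of the same kind with $2^t$ and $r_t$ in place of $N$ and $r$. Thus $W_{n,i}=W_i$.

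With $2^{t+1}$ and $2r_t$ in place of $N$ and $r$, both halves of the pattern equal the level-$t$ pattern. In the $Z$-reading $r_{t+1}\leq2r_t$, so \eqref{eq:Wrec} and the preservation of $\sqsubseteq$ give
\begin{align*}
W_{t+1,2i}&\sqsupseteq W_{t,i}\boxast W_{t,i},\\
W_{t+1,2i+1}&\sqsupseteq W_{t,i}\circledast W_{t,i}.
\end{align*}
In the $K$-reading $r_{t+1}\geq2r_t$, and both relations are reversed.

Let $i_0=0$ and $i_{t+1}=2i_t+b_t$, where the $b_t$ are independent fair bits. Put $\Omega_t=W_{t,i_t}$ and $L_t=L(\Omega_t)$. Iterating the relations above gives, in both readings,
\begin{equation}\label{eq:dominate}
L_{t+t'}\geq L\bigl(\Omega_t^{(t')}\bigr),
\end{equation}
where the steps on the right are chosen by $b_t,\ldots,b_{t+t'-1}$.

An index that is not live has $(L,J)$ equal to $(0,0)$ or $(\infty,1)$. Since $|r_t/2^t-r/N|\leq2^{-t}$, Lemma~\ref{lem:pattern} and \eqref{eq:conserve} give
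\begin{equation}\label{eq:meanJ}
\bigl|\E[J(\Omega_t);L_t<\infty]-\mu\bigr|\leq2^{-t}.
\end{equation}
Here $\E[X;G]$ is the expectation of $X$ times the indicator of $G$. For the same reason, $\Prb(L_t=\infty)$ and $\Prb(L_n=\infty)$ differ by at most $2^{-t}$. Once infinite, $L_t$ remains infinite, so
\begin{equation}\label{eq:jump}
\Prb(L_t<\infty=L_n)\leq2^{-t}.
\end{equation}
Finally, by \eqref{eq:Lfinite}, a finite $L_t$ is at most $2^tL(W)$.

\emph{Step 2: rough polarization.} Let $\gamma=\gamma_0/2$ and $G_t=\{2^{\gamma t}\leq L_t<\infty\}$. Apply Lemma~\ref{lem:rough} to $\Omega_{\lfloor t/2\rfloor}$ for $\lceil t/2\rceil$ steps, on the event $L_{\lfloor t/2\rfloor}<\infty$. By \eqref{eq:dominate}--\eqref{eq:jump}, we get $\Prb(G_t)\geq\mu-O(2^{-\gamma t})$. In the other direction, $J\geq1-e^{-L}$ and \eqref{eq:meanJ} give
\[
(1-e^{-2^{\gamma t}})\Prb(G_t)+\tfrac12\Prb(1\leq L_t<2^{\gamma t})\leq\mu+2^{-t}.
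\]
Therefore,
\begin{equation}\label{eq:G}
|\Prb(G_t)-\mu|+\Prb(1\leq L_t<2^{\gamma t})=O(2^{-\gamma t}).
\end{equation}

\emph{Step 3: the mean of $\log L_t$.} Let $g(x)=\log\max\{1,x\}$ for finite $x$, and $g(\infty)=0$. For finite $x\geq0$,
\[
\tfrac12g(2x)+\tfrac12g(x-\ln2)-g(x)\geq\bigl(\tfrac12-\tfrac1x\bigr)_+ .
\]
For $x\leq2$ this holds because $g(2x)\geq2g(x)$. For $x\geq2$ it holds because $\log(1-1/x)\geq-2/x$. By \eqref{eq:dominate}, $L_{t+1}$ is at least $2L_t$ for one value of $b_t$, and at least $L_t-\ln2$ for the other. By \eqref{eq:jump}, a jump to $\infty$ lowers $\E\,g(L_{t+1})$ by at most $2^{-t}(t+O(1))$. Hence,
\begin{multline*}
\E\,g(L_{t+1})-\E\,g(L_t)\\
\geq\Prb(G_t)\bigl(\tfrac12-2^{-\gamma t}\bigr)-2^{-t}\bigl(t+O(1)\bigr).
\end{multline*}
Summing and using \eqref{eq:G} gives $\E\,g(L_t)\geq\mu t/2-O(1)$. By \eqref{eq:G} again, the complement of $G_t$ contributes $O(1)$ to this mean, and $t\,|\Prb(G_t)-\mu|=O(1)$. So $\Delta_t=\log L_t-t/2$ satisfies
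\begin{equation}\label{eq:drift}
\E[\Delta_t;G_t]\geq-O(1).
\end{equation}

\emph{Step 4: the remaining levels.} Take $t=\lceil n^{1/4}\rceil$. On $G_t$ we have $\Delta_t^2=O(\sqrt n)$, and $L_t\geq2n$ if $n$ is large. Conditioned on any value of $i_t$ for which $G_t$ holds, the probability that $L_n\geq\tau$ is
\begin{align*}
&\gep{a}\Prb\bigl(\Bin_{n-t}\geq\log\tau+1-t/2-\Delta_t\bigr)\\
&\gep{b}Q\bigl(\zeta-2\Delta_t/\sqrt{\log M}\bigr)-O(n^{-1/2})\\
&\gep{c}Q(\zeta)+2|Q'(\zeta)|\,\Delta_t/\sqrt{\log M}-O(n^{-1/2}).
\end{align*}
\begin{itemize}
\item (a): By \eqref{eq:growth} and \eqref{eq:dominate}, $L_n\geq2^{S-1}L_t$, where $S$ is distributed as $\Bin_{n-t}$ and is independent of $i_t$.
\item (b): This is \eqref{eq:BE} followed by \eqref{eq:stable}.
\item (c): This is Taylor's theorem, since $Q''$ is bounded and $\Delta_t^2/n=O(n^{-1/2})$.
\end{itemize}
Average over $G_t$ using \eqref{eq:G} and \eqref{eq:drift}, and discard the event in \eqref{eq:jump}. We obtain
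\[
\Prb(\tau\leq L_n<\infty)\geq\mu\,Q(\zeta)-O(n^{-1/2}).
\]
Every index with $\tau\leq L<\infty$ is live. Multiplying by $N/M<2$ proves part 2.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Use the $Z$-reading, in which $J(W)=I$. Let $\zeta_0=Q^{-1}(R/I)$, and fix $a$ such that $2aI|Q'(\zeta_0)|=C+1$. For large $M$, both values $\tau=2^{\pm a}E_M$ exceed $M^{1/4}$. They give $\zeta=\zeta_0\pm2a/\sqrt{\log M}$, and hence
\[
I\,Q(\zeta)=R\mp\frac{C+1+o(1)}{\sqrt{\log M}} .
\]

Take the upper sign. By part 1 of Theorem~\ref{thm:general}, fewer than $RM$ live indices have $Z(W_i)\leq e^{-\tau}$. By \eqref{eq:info} and Lemma~\ref{lem:pattern}, an information index that is not live has $Z(W_i)=1$. So some information index has $Z(W_i)>e^{-\tau}$, and \eqref{eq:Pe} gives $P_e\geq e^{-2\tau}/4$.

Take the lower sign. By part 2, a standard pattern has at least $RM$ live indices with $Z(W_i)\leq e^{-\tau}$. Use them as the information set, with static frozen bits. By item 4 of Lemma~\ref{lem:pattern}, all codewords vanish on $\mathcal S$. Then \eqref{eq:Pe} gives $P_e\leq Me^{-\tau}$.
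\end{IEEEproof}

\section{Partial Distances and Other Decoders}
For partial distances, a best pattern can be named exactly.

\begin{theorem}\label{thm:distances}
Let $V$ be nondecreasing and concave on $[1,\infty)$. Every pattern of length $M$, with any mother length, satisfies
\[
\sum_{i\text{ live}}V(D_i)\leq\sum_{i=0}^{M-1}V\bigl(2^{\wt(i)}\bigr).
\]
Equality holds for the Wang--Liu pattern.
\end{theorem}

With $V=\log$, this says that the Wang--Liu pattern has the largest exponent in the sense of \cite{KSU}. The criterion in \cite{Niu} is related. It averages path weights rather than partial distances, and it concerns one type of removed bit and $M>N/2$.

The proof uses a digit-sum inequality that goes back to Graham \cite{Graham}. For a sequence $v$, let $\Sigma_v(m)=\sum_{i=0}^{m-1}v(\wt(i))$ and $v^+(j)=v(j+1)$.

\begin{lemma}\label{lem:digits}
If $v$ is nondecreasing and $0\leq b\leq a$ are integers, then $\Sigma_v(a)+\Sigma_{v^+}(b)\leq\Sigma_v(a+b)$.
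\end{lemma}
\begin{IEEEproof}
Deferred to the Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:distances}]
We use induction on $n$, for all $V$ at once. The case $n=0$ is clear. Let the two halves of the pattern have lengths $a\geq b$. Charge $V(D)$ to each live partial distance $D$ of the longer half, and $V(2D)$ to each one of the shorter half. By item 1 of Lemma~\ref{lem:pattern} and by \eqref{eq:minplus}, the charges add up to at least $\sum_{i\text{ live}}V(D_i)$. By induction they add up to at most $\Sigma_v(a)+\Sigma_{v^+}(b)$, where $v(j)=V(2^j)$. Lemma~\ref{lem:digits} gives the inequality. For the Wang--Liu pattern, item 4 of Lemma~\ref{lem:pattern} gives $D_i=2^{\wt(i)}$ for all $i<M$.
\end{IEEEproof}

\begin{corollary}\label{cor:ml}
Fix a BMS channel of capacity $0<I<1$, and fix $0<R<1$. Consider a code of length $M$ and rate at least $R$, with static frozen bits and a monotone pattern of any mother length. Under every decoder, its average error probability satisfies
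\[
\ln(1/P_e)=O\Bigl(\sqrt M\cdot2^{\frac12Q^{-1}(R)\sqrt{\log M}}\Bigr).
\]
The implied constant depends only on the channel and on $R$.
\end{corollary}
\begin{IEEEproof}
If $u_i$ is the only nonzero entry of $\mathbf u$, then $x_j=1$ exactly when $j\preceq i$. By \eqref{eq:info} and item 4 of Lemma~\ref{lem:pattern}, for $i\in\mathcal I$ the transmitted word has weight $D_i$. Let $d=\min_{i\in\mathcal I}D_i$. If $d=0$, then $P_e\geq1/2$. Otherwise, the code has a word of weight $d$, so $P_e\geq Z(W)^{2d}/4$ \cite[Lemma 8]{HMTU}. It remains to bound $d$.

Let $k=\lceil\log M\rceil$. Theorem~\ref{thm:distances} with $V(x)=\min\{1,x/d\}$ gives
\[
R\leq\frac1M\sum_{i<M}\min\{1,2^{\wt(i)}/d\}\leq\E\min\{1,2^{\Bin_k}/d\}.
\]
The second step is Harris's correlation inequality, since $\{i<M\}$ is a decreasing subset of $\{0,1\}^k$. As in step (e) above, the right side is at most $Q((2\log d-k)/\sqrt k)+O(k^{-1/2})$. Hence $2\log d\leq k+Q^{-1}(R)\sqrt k+O(1)$.
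\end{IEEEproof}

\begin{remark}
One cannot allow both an arbitrary decoder and an arbitrary pattern. The information set $\{i:\wt(i)\geq n-1\}$ gives the first-order Reed--Muller code. Take $n=\lceil RM\rceil$, and puncture all but $M$ random positions. The result is, up to an event of exponentially small probability, a random linear code with the all-one word adjoined. For $R<I$, its maximum-likelihood error probability is exponentially small in $M$.
\end{remark}

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:facts}]
Let $T=|\Prb(X=0|Y)-\Prb(X=1|Y)|$. Then
\[
K=\E\,T,\quad Z=\E\sqrt{1-T^2},\quad H=\E\,h_2\bigl(\tfrac{1-T}{2}\bigr).
\]
The bounds $1-t\leq h_2(\frac{1-t}2)\leq\sqrt{1-t^2}$ and Jensen's inequality give \eqref{eq:ZKH}. Equation \eqref{eq:conserve} is the chain rule.

Let $T_A$ and $T_B$ be independent copies of the variable $T$ for $A$ and $B$. Direct computation shows that the variable $T$ of $A\boxast B$ is $T_AT_B$, that $Z(A\circledast B)=Z(A)Z(B)$, and that $K(A\circledast B)=\E\max\{T_A,T_B\}$. This gives \eqref{eq:strong} in both readings, and \eqref{eq:weak} in the $K$-reading. With $z_A=(1-T_A^2)^{1/2}$, and $z_B$ defined likewise,
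\begin{equation}\label{eq:Zminus}
Z(A\boxast B)=\E\sqrt{z_A^2+z_B^2-z_A^2z_B^2}.
\end{equation}
The square root lies between $\max\{z_A,z_B\}$ and $z_A+z_B$, which gives \eqref{eq:weak} in the $Z$-reading.

Inequality \eqref{eq:combine} is an information combining bound \cite{Land}. To see it, expand $1-h_2(\frac{1-t}2)=\sum_{r\geq1}a_rt^{2r}$, where $a_r>0$ and $\sum_ra_r=1$. The moments $\E\,T_A^{2r}$ and $\E\,T_B^{2r}$ are both nonincreasing in $r$. Chebyshev's sum inequality thus gives
\[
1-H(A\boxast B)\geq(1-H(A))(1-H(B)).
\]
By the chain rule, this is equivalent to $H(A\circledast B)\geq H(A)H(B)$. These are the two readings of \eqref{eq:combine}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:weighted}]
Since $s$ is arbitrary, it is enough to show that
\[
\phi_s(A\wedge B)+\phi_s(A\vee B)\leq\phi_{2s}(A)+\phi_s(B).
\]
For $s\geq1/2$ we have $\phi_s=\phi_{2s}=J$, and this is \eqref{eq:conserve}. So let $s<1/2$. Put $a=J(A)$, $b=J(B)$, $x=F(A)^s$, $y=F(B)^s$, and
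\[
\Lambda=J(A\wedge B)F(A\wedge B)^s+J(A\vee B)F(A\vee B)^s .
\]
By \eqref{eq:conserve}, and since $(1-4s)_+\leq(1-2s)^2$, it suffices to prove
\begin{equation}\label{eq:goal}
\Lambda-by\geq(1-2s)ax^2 .
\end{equation}

\emph{Step 1: two bounds.} By \eqref{eq:conserve}, \eqref{eq:strong}, and \eqref{eq:weak},
\[
\Lambda\geq J(A\wedge B)\bigl(\max\{x,y\}-xy\bigr)+(a+b)xy .
\]
The bracket is nonnegative, so \eqref{eq:combine} gives
\begin{equation}\label{eq:Lambda}
\Lambda\geq ab\max\{x,y\}+(a+b-ab)xy .
\end{equation}
Next, Bernoulli's inequality gives $F^{-s}-1\leq s(F^{-1}-1)$, that is, $F(1-F^s)\leq s(1-F)F^s$. Since $1-J\leq F$ and $1-F\leq J$,
\begin{equation}\label{eq:bern}
(1-a)(1-x)\leq sax,\qquad(1-b)(1-y)\leq sby .
\end{equation}

\emph{Step 2: the case $x\leq y$.} By \eqref{eq:Lambda} and \eqref{eq:bern},
\begin{align*}
\Lambda-by&\geq y\bigl(ax-b(1-a)(1-x)\bigr)\\
&\geq(1-s)axy\geq(1-s)ax^2 .
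\end{align*}

\emph{Step 3: the case $x\geq y$.} By \eqref{eq:Lambda},
\[
\Lambda-by\geq ax-ax(1-b)(1-y)-by(1-x).
\]
Here $by\leq x$. So \eqref{eq:bern} gives $(1-b)(1-y)\leq sx$, and also
\begin{align*}
by(1-x)&\leq ax(1-x)+x(1-a)(1-x)\\
&\leq ax(1-x)+sax^2 .
\end{align*}
Substituting both bounds gives \eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rough}]
\emph{Step 1: contraction.} Let $z=Z(B)$ and $z^-=Z(B\boxast B)$. The square root in \eqref{eq:Zminus} is convex in each variable separately. Jensen's inequality and bilinear interpolation therefore give
\[
z\sqrt{2-z^2}\leq z^-\leq z(2-z).
\]
The lower bound implies
\[
1-z^-\leq\frac{(1-z^2)^2}{1+z\sqrt{2-z^2}}\leq(1-z)(1-z^2).
\]
So $f(z)=\sqrt{z(1-z)}$ satisfies $\frac12(f(z^2)+f(z^-))\leq\rho f(z)$, where
\[
\rho=\max_{0\leq z\leq1}\tfrac12\Bigl(\sqrt{z(1+z)}+\sqrt{(2-z)(1-z^2)}\Bigr).
\]
The two radicands sum to $2-z^2(1-z)$, so the maximized expression is below $1$ for $0<z<1$. At both endpoints it equals $1/\sqrt2$. Hence $\rho=e^{-2\kappa}$ for an absolute constant $0<\kappa<1$.

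\emph{Step 2: linear growth.} By Step 1, $\E f(Z(A^{(r)}))\leq e^{-2\kappa r}/2$. By Markov's inequality, except with probability $e^{-\kappa r}$, the distribution $A^{(r)}$ has $\min\{Z,1-Z\}\leq e^{-2\kappa r}/2$. In that case \eqref{eq:ZKH} gives
\[
\min\{F,J\}\leq\min\{Z,K\}\leq e^{-\kappa r}.
\]
Since $\E J(A^{(r)})=J(A)$, it follows that
\[
\Prb\bigl(L(A^{(r)})\geq\kappa r\bigr)\geq J(A)-2e^{-\kappa r}.
\]

\emph{Step 3: exponential growth.} Let $m=\lfloor\kappa t/2\rfloor$ and $r=t-m$, so that $\kappa r\geq m$. Suppose that $m\geq4$ and $L(A^{(r)})\geq\kappa r$. By \eqref{eq:growth}, $L(A^{(t)})\geq2^Sm(1-\ln2)\geq2^S$, where $S$ counts the uses of $\vee$ in the last $m$ steps. By Hoeffding's inequality, $S\geq m/4$ except with probability $e^{-m/8}$. The lemma follows for a small enough $\gamma_0$, with $C_0$ chosen large enough to cover $m<4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:digits}]
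We use induction on $a+b$, for all $v$ at once. For $a\leq1$ equality holds. Let $a\geq2$. Separating even and odd $i$ gives
\begin{equation}\label{eq:parity}
\Sigma_v(m)=\Sigma_v(\lceil m/2\rceil)+\Sigma_{v^+}(\lfloor m/2\rfloor).
\end{equation}
Expand $\Sigma_v(a)$ and $\Sigma_{v^+}(b)$ in this way. Apply the induction hypothesis to the two ceiling terms, and to the two floor terms. This bounds $\Sigma_v(a)+\Sigma_{v^+}(b)$ by
\[
\Sigma_v\bigl(\lceil a/2\rceil+\lceil b/2\rceil\bigr)+\Sigma_{v^+}\bigl(\lfloor a/2\rfloor+\lfloor b/2\rfloor\bigr).
\]
By \eqref{eq:parity}, this equals $\Sigma_v(a+b)$ unless $a$ and $b$ are both odd. If they are, let $m=(a+b)/2$. The bound then equals
\[
\Sigma_v(2m)+v(\wt(m))-v(\wt(m-1)+1).
\]
This is at most $\Sigma_v(2m)$, because $\wt(m)\leq\wt(m-1)+1$.
\end{IEEEproof}

\begin{thebibliography}{19}
\bibitem{Arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

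\bibitem{ST} B.~Shuval and I.~Tal, ``Strong polarization for shortened and punctured polar codes,'' arXiv:2401.16833, 2024.

\bibitem{WL} R.~Wang and R.~Liu, ``A novel puncturing scheme for polar codes,'' \emph{IEEE Commun. Lett.}, vol.~18, no.~12, 2014.

\bibitem{NCL} K.~Niu, K.~Chen, and J.-R.~Lin, ``Beyond turbo codes: Rate-compatible punctured polar codes,'' in \emph{Proc. IEEE Int. Conf. Commun.}, 2013.

\bibitem{AT} E.~Ar{\i}kan and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009, pp.~1493--1495.

\bibitem{HMTU} S.~H.~Hassani, R.~Mori, T.~Tanaka, and R.~Urbanke, ``Rate-dependent analysis of the asymptotic behavior of channel polarization,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~4, 2013. Numbering as in arXiv:1110.0194.

\bibitem{CSD} L.~Chandesris, V.~Savin, and D.~Declercq, ``On puncturing strategies for polar codes,'' arXiv:1701.04746, 2017.

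\bibitem{Trofimiuk} G.~Trofimiuk, ``Shortened polarization kernels,'' arXiv:2110.07351, 2021.

\bibitem{Niu} K.~Niu, J.~Dai, K.~Chen, J.~Lin, Q.~T.~Zhang, and A.~V.~Vasilakos, ``Rate-compatible punctured polar codes: Optimal construction based on polar spectra,'' arXiv:1612.01352, 2016.

\bibitem{Stitched} Y.~Li, Z.~Ye, H.~Zhang, J.~Wang, W.~Tong, G.~Yan, and Z.~Ma, ``Stitched polar codes,'' arXiv:2511.19249, 2025.

\bibitem{BBT} X.~Yao and X.~Ma, ``Capacity-achieving BBT polar codes with interleaver-assisted BP decoding,'' arXiv:2603.19938, 2026.

\bibitem{KSU} S.~B.~Korada, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Polar codes: Characterization of exponent, bounds, and constructions,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, 2010.

\bibitem{Jang} M.~Jang, S.-K.~Ahn, H.~Jeong, K.-J.~Kim, S.~Myung, S.-H.~Kim, and K.~Yang, ``Rate matching for polar codes based on binary domination,'' arXiv:1901.02287, 2019.

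\bibitem{Mahdavifar} H.~Mahdavifar, ``Polar coding for non-stationary channels,'' arXiv:1611.04203, 2016.

\bibitem{Berlekamp} E.~R.~Berlekamp, ``Block coding with noiseless feedback,'' Ph.D. dissertation, MIT, 1964.

\bibitem{GX} V.~Guruswami and P.~Xia, ``Polar codes: Speed of polarization and polynomial gap to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, 2015.

\bibitem{HAU} S.~H.~Hassani, K.~Alishahi, and R.~Urbanke, ``Finite-length scaling for polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, 2014.

\bibitem{Graham} R.~L.~Graham, ``On primitive graphs and optimal vertex assignments,'' \emph{Ann. New York Acad. Sci.}, vol.~175, 1970.

\bibitem{Land} I.~Land, S.~Huettinger, P.~A.~Hoeher, and J.~B.~Huber, ``Bounds on information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~2, 2005.
\end{thebibliography}
\end{document}
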